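# A SHORT PROOF OF THE TRANSFER BOUND FOR LOGICAL COMPOSITION IN LIFELONG REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of Nangue Tasse et al. (2022), which bounds the loss incurred by solving a new task with a Boolean combination of approximate skills. Because an episode reaches at most one goal, the optimal values of all tasks lie in a common interval. This gives a bound on the composed value function that also holds under stochastic dynamics, and both parts of the theorem follow without generalised policy improvement. We obtain the stated bounds, and slightly better ones, when learned functions are negated as in the original proof. We also show that the theorem is false if the original threshold formula for negation is applied to arbitrary approximations, and that doubling the approximation error repairs it. Finally, a counting argument gives the companion bounds on the number of stored skills, the lower of which needs an additional hypothesis.

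## 1 INTRODUCTION

A reinforcement learning (RL) agent that meets many tasks in one environment should not have to learn each from the beginning. When tasks differ only in which goals are desirable, it can describe a new task as a Boolean expression in old ones and apply that expression to its stored value functions (Nangue Tasse et al., 2020). However, the stored functions are approximate, the expression may be wrong, and the dynamics may be stochastic. How much can the agent lose?

Nangue Tasse et al. (2022), henceforth NJR, answer this in their Theorem 1, with a policy bound for general dynamics and a value bound for deterministic dynamics. Their proof establishes a homomorphism from tasks to value functions and propagates errors through it (their Lemmas 3–5). It then divides in two. The value bound uses a Bellman fixed-point calculation (their Lemma 6). The policy bound imports the generalised policy improvement (GPI) theorem and a reward perturbation lemma from Barreto et al. (2017).

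In this work, we obtain both bounds from one quantity, the distance between the composed and the optimal value function. Each bound contains indicator terms. If one of them is nonzero, it is enough to know that all tasks have their values in a common interval. If they all vanish, the optimal and composed values are the same max–min expression, evaluated at nearby arguments. The usual two-line estimate for greedy policies then finishes the proof.

The full argument is in Appendix A.1 and assumes only the basic theory of discounted MDPs. It also isolates a point at which the original statement needs care, namely the negation of an approximate function. We treat this in Sections 3.1 and 4.

## 2 BACKGROUND

Fix a state space $\mathcal S$, an action space $\mathcal A$, a transition kernel $p$, a discount $\gamma\in[0,1)$ and a finite nonempty set of goals $\mathcal G\subseteq\mathcal S$. Any action taken at a goal leads to an absorbing state with zero reward.

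We identify a task, and its binary representation, with its set $X\subseteq\mathcal G$ of desirable goals. Its reward $r_X$ equals $r_{\rm MAX}$ on $X$, $r_{\rm MIN}$ on $\mathcal G\setminus X$, and a task-independent $r_0(s,a)\in[r_{\rm MIN},r_{\rm MAX}]$ on $\mathcal S\setminus\mathcal G$. Put $r_\Delta=r_{\rm MAX}-r_{\rm MIN}$.

The optimal value $Q_X^*(s,a)$ is the supremum, over all policies, of the expected discounted return after taking $a$ in $s$. We use the standard Bellman equations for optimal values and for the values of stationary policies (Puterman, 1994). As in NJR, maxima over actions are assumed to be attained. All norms are supremum norms.

### 2.1 Logical composition

For a goal $g$, the *extended reward* of NJR replaces the reward at every other goal by $r_{\rm MIN}$. In our notation, it replaces $r_X$ by $r_{X\cap\{g\}}$. Their optimal extended value function can therefore be written as follows.

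**Definition 1.** *The optimal extended value function of a task $X$ is*

$$\bar Q_X^*(s,g,a)=Q^*_{X\cap\{g\}}(s,a)=\begin{cases}Q^*_{\{g\}}(s,a)&\text{if }g\in X,\\ Q^*_\varnothing(s,a)&\text{otherwise.}\end{cases}\tag{1}$$

*The two bounds are $\bar Q^*_{\rm MIN}=\bar Q^*_\varnothing$ and $\bar Q^*_{\rm MAX}=\bar Q^*_{\mathcal G}$.*

On tasks, $\vee$, $\wedge$ and $\neg$ are union, intersection and complement. On extended value functions, $\vee$ and $\wedge$ are the pointwise maximum and minimum. At every point, an exact extended value function equals one of the two bounds, and $\neg$ replaces it by the other.

## 3 LIFELONG TRANSFER WITH APPROXIMATE SKILLS

### 3.1 Composing learned value functions

The agent stores tasks $T_1,\dots,T_n$ and learned functions $\tilde Q_i$ with $\|\tilde Q_i-\bar Q^*_{T_i}\|\le\epsilon$.¹ Similarly, $\tilde Q_{\rm MIN}$ and $\tilde Q_{\rm MAX}$ denote functions within $\epsilon$ of the two bounds, possibly the bounds themselves.

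A *sum of products* is a disjunction of conjunctions of *literals* $x_i$ or $\neg x_i$. We also count the empty disjunction and the empty conjunction as literals. They stand for the tasks $\varnothing$ and $\mathcal G$, with learned functions $\tilde Q_{\rm MIN}$ and $\tilde Q_{\rm MAX}$. Given an estimate $\tilde T$ of a new task, the sum of products (SOP) method forms

$$\bigvee_{g\in\tilde T}\Big(\bigwedge_{i:\,g\in T_i}x_i\ \wedge\bigwedge_{i:\,g\notin T_i}\neg x_i\Big).\tag{2}$$

NJR define negation on exact functions. Their paper suggests three ways of extending it to learned functions, which agree when $\epsilon=0$.

**Definition 2.** *Pointwise, the negation $\neg\tilde Q_i$ is given by one of the following rules.*

- *Exchange: $\tilde Q_{\rm MAX}$ where $\bar Q^*_{T_i}=\bar Q^*_{\rm MIN}$, and $\tilde Q_{\rm MIN}$ elsewhere.*
- *Reflection: $\bar Q^*_{\rm MAX}+\bar Q^*_{\rm MIN}-\tilde Q_i$.*
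- *Thresholding: $\bar Q^*_{\rm MAX}$ where $|\tilde Q_i-\bar Q^*_{\rm MIN}|\le|\tilde Q_i-\bar Q^*_{\rm MAX}|$, and $\bar Q^*_{\rm MIN}$ elsewhere.*

Exchange is the rule used in NJR's proof, in the calculation for their Lemma 4(iii). Reflection is the formula of their Definition 4. Thresholding is the formula of their Section 3.2, with the test applied to the learned value. We cover all three.

¹ NJR speak of $\epsilon$-approximations of the stored binary vectors. For $\epsilon<1$, such binary vectors are exact. We take them to be exact for every $\epsilon$, as the proof of their Lemma 5 does. This is necessary, since a mislabelled skill can be wrong by $r_\Delta$ at a goal even when the labels match the new task. The estimate $\tilde T$ of the new task may be arbitrary.

### 3.2 Transfer to a new task

Parts (i) and (ii) below are the conclusions of NJR's Theorem 1. Parts (a)–(c) are the sharper statements from which we derive them.

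**Theorem 1.** *Let $T$ be a task with reward $r$ and optimal value function $Q^*$, and write $r_g=r_{T\cap\{g\}}$. For any sum of products $\mathcal B$, such as (2), let*

$$T_{SOP}=\mathcal B(T_1,\dots,T_n),\qquad \bar Q_{SOP}=\mathcal B(\tilde Q_1,\dots,\tilde Q_n),\qquad Q_{SOP}(s,a)=\max_{g\in\mathcal G}\bar Q_{SOP}(s,g,a).$$

*Let $\pi(s)\in\arg\max_aQ_{SOP}(s,a)$, and let $Q^\pi$ be its value function in task $T$. With negation by exchange or reflection,*

*(i)* $\displaystyle\|Q^*-Q^\pi\|\le\frac{2}{1-\gamma}\Big(\big(\mathbf 1_{T\ne T_{SOP}}+\mathbf 1_{r\notin\{r_g:\,g\in\mathcal G\}}\big)r_\Delta+\epsilon\Big)$;

*(ii) under deterministic dynamics,* $\|Q^*-Q_{SOP}\|\le\mathbf 1_{T\ne T_{SOP}}\,r_\Delta+\epsilon$.

*More precisely, the error $\delta=\|Q^*-Q_{SOP}\|$ satisfies:*

*(a) $\delta\le r_\Delta+\epsilon$ in all cases;*

*(b) $\delta\le\epsilon$ if $T=T_{SOP}$ and either $|T|\le1$ or the dynamics are deterministic;*

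*(c) $\|Q^*-Q^\pi\|\le2\gamma\delta/(1-\gamma)$.*

*With negation by thresholding, (a) and (c) are unchanged, and (b) holds with $2\epsilon$ in place of $\epsilon$.*

Thus (i) can be improved by a factor of $\gamma$, and its two indicators can be replaced by their maximum. Under thresholding, each of (i) and (ii) still holds as written whenever one of its indicators is nonzero. In the remaining case it holds with $2\epsilon$, and Section 4 shows that it can fail with $\epsilon$.

### 3.3 Generalisation over a sequence of tasks

NJR's algorithm SOPGOL begins with an empty library. After learning the binary representation of a task, it stores that representation and one value function exactly when (2) fails to reproduce it. Their Theorem 2 places the limiting size of the library between $\lceil\log_2|\mathcal G|\rceil$ and $|\mathcal G|$.

The lower bound needs a hypothesis, since a distribution concentrated on one task causes at most one skill to be stored. The following version holds for every sequence, and hence for every sample from a non-stationary distribution.

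**Theorem 2.** *Consider any sequence of task representations learned by SOPGOL. Call two goals equivalent if they belong to the same members of the sequence, and let $c$ be the number of equivalence classes. Then the size of the library is eventually a constant $N$, and*

$$\lceil\log_2c\rceil\le N\le c-1.$$

*In particular, $N\le|\mathcal G|-1$ always, and $N\ge\lceil\log_2|\mathcal G|\rceil$ if the sequence separates every pair of goals.*

The separation condition holds whenever the final library can express every task. The proofs of both theorems are in Appendix A.

## 4 A COUNTEREXAMPLE FOR THRESHOLDING

We now show that thresholding violates both (i) and (ii), so the distinction made in Theorem 1 cannot be avoided.

Take three goals $g,h,k$ and one other state $s$, with $\gamma=4/5$, $r_{\rm MIN}=0$, $r_{\rm MAX}=125$ and $\epsilon=6$. There are three deterministic actions at $s$:

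1. wait at $s$, with reward $0$;
2. move to $h$, with reward $0$;
3. move to $k$, with reward $85$.

We list values at $s$ in this order. For example, $Q^*_\varnothing(s,\cdot)=(68,0,85)$, which is also the value of $\bar Q^*_{\rm MIN}$ for every goal.

Let $T_1=\{g,h\}$, $T_2=\{h\}$ and $T=\tilde T=\{g\}$. Expression (2) is $x_1\wedge\neg x_2$. Hence $T_{SOP}=T$ and $r=r_g$, so all indicators vanish.

Let the learned functions be exact, with two exceptions. Lower $\tilde Q_1$ by $6$ at the third action in $s$, for every goal. Lower $\tilde Q_2$ by $6$ at $(s,h,\text{wait})$. Table 1 gives the resulting values.

| Goal | $\bar Q^*_{\rm MAX}$ | $\tilde Q_1$ | $\tilde Q_2$ | $\neg\tilde Q_2$ | $\bar Q_{SOP}$ |
|---|---|---|---|---|---|
| $g$ | (68, 0, 85) | (68, 0, 79) | (68, 0, 85) | (68, 0, 85) | (68, 0, 79) |
| $h$ | (80, 100, 85) | (80, 100, 79) | (**74**, 100, 85) | (**80**, 0, 85) | (80, 0, 79) |
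| $k$ | (148, 0, 185) | (68, 0, 79) | (68, 0, 85) | (148, 0, 185) | (68, 0, 79) |

*Table 1: Values at $s$. The threshold test mistakes 74 for the lower bound 68, and so returns the upper bound 80.*

We obtain $Q_{SOP}(s,\cdot)=(80,0,79)$, whereas $Q^*(s,\cdot)=(68,0,85)$. The error is $12=2\epsilon$. This contradicts (ii) and shows that the constant $2$ in the thresholded form of (b) is best possible.

Moreover, the greedy policy waits forever, so

$$Q^*(s,\text{wait})-Q^\pi(s,\text{wait})=68>60=\frac{2\epsilon}{1-\gamma},$$

which contradicts (i). Neither failure depends on the tie in the threshold test: both persist if $\epsilon$ and the perturbations are $6.5$. The step of the original proof that does not extend to this rule is Lemma 4(iii), which treats the test as always answered correctly.

## 5 RELATED WORK

The setting, the SOP method and the bounds proved here are due to NJR, building on Nangue Tasse et al. (2020). NJR already view each goal as defining an MDP, and their proofs use the two-valued structure in (1). Terrés-Caballero & van Hoof (2026) develop this structure into a description of composition by goal sets, which is the closest simplification we know. Their composition theorem concerns exact value functions in deterministic undiscounted tasks. It corresponds to the homomorphism step of NJR's proof, and to the second equality in (5) below, but does not supply the approximation or policy bounds. We know of no earlier proof of the full transfer theorem other than NJR's.

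Our other ingredients also have precedents. Separating the terminal reward from the rest of the return appears in Corollary 1 of Nangue Tasse et al. (2020). Recovering deterministic optimal values by a maximum goes back to Van Niekerk et al. (2019), and we verify it by interchanging a supremum and a maximum. Part (c) is the classical estimate for greedy policies (Singh & Yee, 1994), whose proof we include. Adamczyk et al. (2023) give two-sided value bounds and policy bounds for more general compositions. The counting in Theorem 2 is standard for separating families of sets (Rényi, 1961; Bondy, 1972).

Our contribution is the use of the common interval (4) to derive both parts of the theorem from the value error, together with the analysis of thresholding.

## 6 CONCLUSION

The transfer theorem for logical composition follows from the fact that an episode collects at most one goal reward. Writing the return accordingly removes the need for GPI, the reward perturbation lemma and the fixed-point calculation. The stated constants hold for negation by exchange or reflection. Thresholding a learned value can double its error, and in that case the theorem needs the correction given above.

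## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Theorem 1

A trajectory visits $\mathcal G$ at most once, say at time $\tau$. Its return in task $X$ is therefore

$$R_X=R_\varnothing+r_\Delta\gamma^\tau\,\mathbf 1_{s_\tau\in X},\tag{3}$$

where the last term is zero if no goal is visited. Taking expectations and suprema over policies gives

$$Q^*_\varnothing\le Q^*_X\le Q^*_\varnothing+r_\Delta\qquad\text{for every }X\subseteq\mathcal G.\tag{4}$$

By (1), at each point $\bar Q^*_{T_i}$ and $\bar Q^*_{\mathcal G\setminus T_i}$ are the two bounds in some order. Exchange and reflection thus both give $\|\neg\tilde Q_i-\bar Q^*_{\mathcal G\setminus T_i}\|\le\epsilon$. So every learned literal is within $\epsilon$ of $\bar Q^*_X$, where $X$ is the task it stands for.

**(a):** Maxima and minima select one of their arguments, so $Q_{SOP}(s,a)$ is the value of some learned literal at some goal $g$. It is therefore within $\epsilon$ of $Q^*_{X\cap\{g\}}(s,a)$ for some $X$. By (4), this is within $r_\Delta$ of $Q^*(s,a)$.

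**(b):** Write $T=T_{SOP}=\bigcup_j\bigcap_lX_{jl}$, where the $X_{jl}$ are the tasks of the literals of $\mathcal B$. We claim that

$$Q^*(s,a)=\max_g\bar Q^*_T(s,g,a)=\max_g\max_j\min_l\bar Q^*_{X_{jl}}(s,g,a).\tag{5}$$

If $|T|\le1$, every $T\cap\{g\}$ is $T$ or $\varnothing$, and at least one is $T$. The first equality then follows from (4). If the dynamics are deterministic, optimal values are suprema over the feasible trajectories starting with $(s,a)$, and (3) gives

$$Q^*(s,a)=\sup R_T=\sup\max_gR_{T\cap\{g\}}=\max_g\sup R_{T\cap\{g\}}=\max_g\bar Q^*_T(s,g,a).$$

For the second equality, (1) and (4) show that $\bar Q^*_X(s,g,a)$ is a nondecreasing function of the single bit $\mathbf 1_{g\in X}$. It therefore turns unions into maxima and intersections into minima.

Now $Q_{SOP}(s,a)$ is the right side of (5) with each entry changed by at most $\epsilon$. Such changes move a maximum or minimum by at most $\epsilon$, so $\delta\le\epsilon$.

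**(c):** Since $\pi$ is greedy for a function within $\delta$ of $Q^*$, we have $\max_bQ^*(s',b)\le Q^*(s',\pi(s'))+2\delta$ at every state $s'$. Subtracting the Bellman equations gives

$$0\le Q^*(s,a)-Q^\pi(s,a)=\gamma\,\mathbb E_{s'}\Big[\max_bQ^*(s',b)-Q^\pi(s',\pi(s'))\Big]\le\gamma\big(2\delta+\|Q^*-Q^\pi\|\big).$$

The norm is finite because rewards are bounded. Take the supremum over $(s,a)$ and rearrange.

**(i) and (ii):** If an indicator in the required bound is nonzero, or if $r_\Delta=0$, bound $\delta$ by (a). Otherwise (b) applies, since $r=r_g$ forces $T\subseteq\{g\}$ when $r_\Delta>0$. This proves (ii), and (c) then proves (i). □

### A.2 Proof of Theorem 1 for thresholding

A thresholded negation equals an exact bound at every point, so it lies in the interval (4), and (a) follows as before. The proof of (c) does not involve negation.

For (b), suppose thresholding returns the wrong bound at some point. Then $\tilde Q_i$ is at least as close there to $\bar Q^*_{\mathcal G\setminus T_i}$ as to $\bar Q^*_{T_i}$, so it is within $\epsilon$ of both. The two bounds hence differ by at most $2\epsilon$ at that point. Every learned literal therefore has error at most $2\epsilon$, and (5) gives $\delta\le2\epsilon$. □

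### A.3 Proof of Theorem 2

Partition $\mathcal G$ into *cells*, putting two goals in the same cell when they belong to the same stored tasks. The conjunction indexed by $g$ in (2) describes the cell of $g$, so (2) describes the union of the cells that meet $\tilde T$. Hence a task is stored exactly when it splits a cell.

Initially there is one cell. Each stored task increases the number of cells by at least one and at most doubles it. A library of $n$ tasks thus has between $n+1$ and $2^n$ cells. There are at most $|\mathcal G|$ cells, so the library stops growing at some size $N$.

Every member of the sequence is a union of final cells, and every stored task is a member of the sequence. The final cells are therefore exactly the $c$ equivalence classes, and $N+1\le c\le2^N$. □
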